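\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\opH}{\mathcal{H}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[Sharp $L^2$-convergence rate of the zigzag process]{The sharp $L^2$-convergence rate of the zigzag process at every refreshment rate}
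\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to universal constants, the worst-case $L^2$ relaxation time of the zigzag process with Gaussian velocities over $m$-strongly convex, $L$-smooth potentials on $\RR^d$. For every $d\ge2$ and every refreshment rate $\gamma>0$ it is
\[
\frac1\gamma+\frac{\gamma}{m}+\frac{\sqrt L}{m}\log\bigl(2+\min\{d,\sqrt L/\gamma\}\bigr).
\]
For small $\gamma$ this improves the bound $L/(m\gamma)+\gamma/m$ of Lu and Wang by the full condition number $L/m$. We also improve their bound under a Poincar\'e inequality and two-sided Hessian bounds alone. The proof uses the dissipation of the velocity flips, with test functions obtained from an elliptic equation whose random conductances are the squared speeds.
\end{abstract}
\maketitle

\section{Introduction}

The zigzag process (ZZ) \cite{BFR} is a piecewise deterministic Markov process for sampling a measure $\ud\mu_U\propto e^{-U(x)}\ud x$ on $\RR^d$. A particle moves along straight lines and reverses one coordinate of its velocity at a time. In addition, the whole velocity is redrawn at a rate $\gamma>0$ chosen by the user. As in the work of Lu and Wang \cite{LW}, we draw velocities from the standard Gaussian measure $\kappa$. The generator is
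\begin{equation}\label{eq:gen}
\opL=\opL_0+\gamma(\Pi_v-\id),\qquad
\opL_0=v\cdot\nabla_x+\sum_{k=1}^d(v_k\partial_{x_k}U)_+(\B_k-\id),
\end{equation}
where $\B_k$ changes the sign of $v_k$ and $\Pi_vf=\int f\ud\kappa(v)$. The semigroup $P_t=e^{t\opL}$ preserves $\rho_\infty=\mu_U\otimes\kappa$. We look for the best rate $\nu$ in
\begin{equation}\label{eq:decay}
\norm{P_tf}_{L^2(\rho_\infty)}\le C_0e^{-\nu t}\norm{f}_{L^2(\rho_\infty)}
\qquad\text{for all $t\ge0$ and all $f$ with }\int f\ud\rho_\infty=0,
\end{equation}
where $C_0$ is a universal constant.

Theorem 1 of \cite{LW} gives such rates for ZZ, randomized Hamiltonian Monte Carlo (RHMC) and the bouncy particle sampler (BPS). If $\mu_U$ has Poincar\'e constant $m$ and $\norm{\nabla^2U}\le L$, and a compactness condition holds, the estimate for ZZ reads
\begin{equation}\label{eq:LW}
\frac1\nu\le C\Bigl(\frac{L}{m\gamma}+\frac\gamma m\Bigr).
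\end{equation}
For convex potentials, the estimates for RHMC and BPS are attained at every $\gamma$ by an isotropic Gaussian (Remark~\ref{rmk:others}). We show that \eqref{eq:LW}, in contrast, is not of the right order when $\gamma\ll\sqrt L$ and $m\ll L$, and we find the right order for strongly convex potentials.

Explicit $L^2$ rates for ZZ in high dimension were first obtained by Andrieu, Durmus, N\"usken and Roussel \cite{ADNR}. The proof of \eqref{eq:LW} uses the space-time Poincar\'e inequalities of \cite{AAMN,CLW}, a method that was later extended to general second-order lifts in \cite{EGHLM}. To our knowledge \eqref{eq:LW} has not been improved. It is the input to the complexity analysis in \cite{LL1}, and the recent R\'enyi estimate of Lu and Luo \cite[Theorem 1.1]{LL2} has the same dependence on $\gamma$ and $L$. Uniform contraction in relative entropy is false \cite{MW}.

For velocities in $\{\pm1\}^d$ it is known that the flips can do the work of refreshment. See \cite{BRZ} for ergodicity without refreshment, \cite{BVL} for the spectrum in dimension one, and \cite[Section 5.2]{ADNR} for hypocoercivity with a partial refreshment that vanishes on most of the space. With Gaussian velocities refreshment is indispensable, since flips preserve every $|v_k|$.

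As for lower bounds, Bierkens, Kamatani and Roberts \cite{BKR2} showed through a scaling limit that ZZ moves diffusively along narrow oblique valleys. For a two-dimensional Gaussian of this kind with $m=1$, Lu and Luo \cite[Theorem B.2]{LL2} proved that mixing takes time at least of order $\sqrt L/\log(eL)$, uniformly in $\gamma$.

\subsection*{Notations}
Functions may be complex valued. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\rho_\infty)$, the latter linear in its first argument. A subscript $\mu$ means that only $x$ is integrated, against $\mu_U$. Derivatives are in $x$. We put $g_k=\partial_kU$, so that $\partial_k^*=-\partial_k+g_k$ is the adjoint of $\partial_k$, and $\nabla^*K=\sum_k\partial_k^*K_k$. The \emph{speeds} are $s_k=|v_k|$, and $s=(s_1,\dots,s_d)$. The symbols $\EE$ and $\PP$ refer to $v\sim\kappa$. We set
\[
f^\perp=f-\Pi_vf,\qquad D_k=\tfrac12(\id-\B_k),\qquad
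\E(f)=\sum_k\int s_k|g_k|\,|D_kf|^2\ud\rho_\infty,\qquad
\D(f)=\gamma\norm{f^\perp}^2+\E(f).
\]
The relaxation time $\trel$ is the infimum of the times $t$ at which $P_t$ has norm at most $1/e$ on mean-zero functions. Thus \eqref{eq:decay} implies $\trel\le(1+\log C_0)/\nu$. Finally, $A\lesssim B$ means $A\le CB$ with a universal constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

\subsection{Assumptions and Main Results}
The first two assumptions are in force throughout.

\begin{assumption}\label{as:poincare}
There is $m>0$ such that $m\Var_{\mu_U}(\phi)\le\norm{\nabla\phi}_\mu^2$ for all $\phi\in H^1(\mu_U)$.
\end{assumption}

\begin{assumption}\label{as:hessian}
$U\in C^2(\RR^d)$ and $-R^2\id\le\nabla^2U\le L\id$, where $0\le R\le\sqrt L$.
\end{assumption}

They force $m\le L$, because $1=\mathrm{Cov}_{\mu_U}(x_1,g_1)\le\sqrt{L/m}$. Our best bound needs a stronger form of Assumption~\ref{as:poincare}, with the same constant $m$.

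\begin{assumption}\label{as:bochner}
For every vector field $K\in H^1(\mu_U)^d$,
\[
\sum_k\norm{\partial_kK_k}_\mu^2+\ip{\nabla^2U\,K}{K}_\mu\ge m\norm{K}_\mu^2 .
\]
\end{assumption}

If $m\id\le\nabla^2U\le L\id$, all three assumptions hold with $R=0$. Assumption~\ref{as:bochner} does not require convexity. It is the inequality behind the Helffer--Ledoux spectral gap criterion \cite{Led}. It holds if the one-dimensional conditional laws of $\mu_U$ have Poincar\'e constant $m'$ and the off-diagonal part of $\nabla^2U$ is at least $-(m'-m)\id$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:poincare} and~\ref{as:hessian}, for every $\gamma>0$ the zigzag process satisfies \eqref{eq:decay} with $C_0=e^{\pi/2}$ and $1/\nu\lesssim T$, where
\begin{equation}\label{eq:T}
T=\Gamma\,\frac{m+R^2}{m\gamma}+\frac{\gamma+\ell\sqrt L}{m},\qquad
\ell=\log\Bigl(2+\min\Bigl\{d,\frac{\sqrt L}{\gamma}\Bigr\}\Bigr),
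\end{equation}
and
\[
\Gamma=\begin{cases}
1,&\text{if Assumption~\ref{as:bochner} holds;}\\[1mm]
\min\bigl\{d,\sqrt{L/(m+R^2)}\bigr\},&\text{otherwise.}
\end{cases}
\]
In particular, if $m\id\le\nabla^2U\le L\id$, then
\begin{equation}\label{eq:sharp}
\frac1\nu\lesssim\frac1\gamma+\frac{\gamma+\ell\sqrt L}{m}.
\end{equation}
\end{theorem}

The bound \eqref{eq:sharp} is optimal in all four parameters, including the logarithm.

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $0<m\le L$ and $\gamma>0$, there is a quadratic potential with $m\id\le\nabla^2U\le L\id$ for which
\[
\trel\gtrsim\frac1\gamma+\frac{\gamma+\ell\sqrt L}{m}.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. Table~\ref{tab} compares the resulting rates with \eqref{eq:LW}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
refreshment rate & rate from \cite{LW} & worst-case rate\\ \hline\hline
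$\gamma\le m/(\ell\sqrt L)$ & $\gamma m/L$ & $\gamma$\\ \hline
$m/(\ell\sqrt L)\le\gamma\le\sqrt L$ & $\gamma m/L$ & $m/(\ell\sqrt L)$\\ \hline
$\gamma\ge\sqrt L$ & $m/\gamma$ & $m/\gamma$
\end{tabular}
\medskip
\caption{Order of $\nu$ when $m\id\le\nabla^2U\le L\id$ and $d\ge2$.}\label{tab}
\end{table}

Since $\ell\sqrt L\lesssim L/\gamma+\gamma$, Theorem~\ref{thm:main} always implies \eqref{eq:LW}. For small $\gamma$ it gains a factor of order $L/m$ for strongly convex potentials, and at least $\sqrt{L/m}$ for all convex ones. Under Assumption~\ref{as:bochner}, $T$ is of the order of the RHMC bound of \cite{LW} plus the single term $\ell\sqrt L/m$.

In the strongly convex case the best worst-case rate is still $m/\sqrt L$, and Theorem~\ref{thm:lower} shows that no tuning improves it. But this rate persists, up to a logarithm, over the whole range $m/\sqrt L\le\gamma\le\sqrt L$. The choice $\gamma=m/(\sqrt L\log(2+L/m))$ gives $\nu\asymp\gamma$. So a bounded number of refreshments per relaxation time is enough for a nearly optimal rate, whereas \eqref{eq:LW} calls for at least order $L/m$ of them at every $\gamma$. For the $L^2$ relaxation time, Theorem~\ref{thm:lower} also avoids the logarithmic loss in the lower bound of \cite{LL2}.

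We do not know whether $\Gamma$ can be replaced by $1$ without Assumption~\ref{as:bochner}. We also do not treat the unbounded Hessians allowed in \cite{LW}.

\smallskip

Let us outline the proof. The energy dissipation is $\D(f)=\gamma\norm{f^\perp}^2+\E(f)$, and the proof of \eqref{eq:LW} discards $\E$. We use test functions of the same form as in \cite{LW}, after a Fourier transform in time, and we keep $\E$. This alone does not help, because the error contains a term that is even in every $v_k$ and so is invisible to the flips. We remove that term by letting the test function depend on the speeds, at the price of singular factors $1/s_k$. In high dimension many speeds are small, so these factors cannot be avoided. To control them we solve an elliptic equation with conductances $\max\{s_k,\varepsilon\}^2$. Bochner's formula bounds the resulting current uniformly in the conductances, and a monotonicity property shows that the current does not concentrate on slow coordinates. What remains is $\EE[1/\max\{s_k,\varepsilon\}]$, which is the logarithm $\ell$.

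\section{Proofs}\label{sec:proofs}

Multiplying $x$ and $t$ by $\sqrt L$ replaces $(m,R,\gamma,L)$ by $(m/L,R/\sqrt L,\gamma/\sqrt L,1)$. We therefore assume $L=1$ from now on, and we write $m_R=m+R^2\le2$. Then
\begin{equation}\label{eq:T1}
T=\frac1m\Bigl(\frac{\Gamma m_R}{\gamma}+\gamma+\ell\Bigr)\gtrsim\frac1\gamma+\frac{1+\gamma}m .
\end{equation}

Consider the bounded Borel functions of $(x,v)$ that have compact support and are Lipschitz in $x$, uniformly in $v$. They are dense in $L^2(\rho_\infty)$ and belong to the domain of $\opL_0$. This class is invariant under $e^{t\opL_0}$: for fixed $s$, that semigroup solves a finite system of constant-speed transport equations with a locally Lipschitz coupling. Hence the class is a core for $\opL_0$, and also for its bounded perturbation $\opL$. Let $\core$ be its span together with the constants.

We have $\opL_0=v\cdot\nabla-\sum_k(v_kg_k+s_k|g_k|)D_k$ and $D_kv_k=v_k(\id-D_k)$. So the formal adjoint of $\opL_0$ is
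\begin{equation}\label{eq:adj}
\opL_0^\dagger=-v\cdot\nabla+\sum_k(v_kg_k-s_k|g_k|)D_k,
\end{equation}
and we recover the energy identity of \cite{ADNR,LW}:
\begin{equation}\label{eq:energy}
-\operatorname{Re}\ip{\opL f}{f}=\D(f),\qquad f\in\core.
\end{equation}

The main step is the following Poincar\'e-type inequality.

\begin{theorem}\label{thm:poincare}
In the setting of Theorem~\ref{thm:main}, for all $\omega\in\RR$ and all mean-zero $f\in\core$,
\begin{equation}\label{eq:poincare}
\norm{f}^2\lesssim T\,\D(f)+T^2\norm{(i\omega-\opL)f}^2 .
\end{equation}
\end{theorem}

To pass from \eqref{eq:poincare} to decay we use Wei's form of the Gearhart--Pr\"uss theorem.

\begin{lemma}[{\cite[Theorem 1.3]{Wei}}]\label{lem:wei}
Let $A$ generate a strongly continuous contraction semigroup on a complex Hilbert space. If $\norm{(i\omega-A)f}\ge\nu\norm f$ for all $\omega\in\RR$ and all $f$ in the domain of $A$, then $\norm{e^{tA}}\le e^{\pi/2-\nu t}$ for all $t\ge0$.
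\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f\in\core$ have mean zero and let $r=(i\omega-\opL)f$. By \eqref{eq:energy}, $\D(f)=\operatorname{Re}\ip rf\le\norm r\norm f$. Then \eqref{eq:poincare} gives $\norm f\lesssim T\norm r$. Such $f$ form a core for the restriction of $\opL$ to mean-zero functions, so Lemma~\ref{lem:wei} applies with $\nu\gtrsim1/T$.
\end{proof}

Two lemmas prepare the proof of Theorem~\ref{thm:poincare}. The first collects standard identities. For $b\in(0,\infty)^d$, let $\opH_b=\sum_kb_k\partial_k^*\partial_k$ be the self-adjoint operator on $L^2(\mu_U)$ associated with the form $\sum_kb_k\norm{\partial_ku}_\mu^2$, and let $\opH=\nabla^*\nabla$. By Assumption~\ref{as:poincare} these operators are invertible on mean-zero functions. All inverses below are taken on that subspace.

\begin{lemma}\label{lem:elliptic}
For $\phi\in H^1(\mu_U)$ and $K\in H^1(\mu_U)^d$,
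\begin{align}
\norm{g_k\phi}_\mu+\norm{\partial_k^*\phi}_\mu&\lesssim\norm\phi_\mu+\norm{\partial_k\phi}_\mu,\label{eq:gk}\\
\norm{\nabla^*K}_\mu^2&=\sum_{j,k}\ip{\partial_jK_k}{\partial_kK_j}_\mu+\ip{\nabla^2U\,K}{K}_\mu.\label{eq:div}
\end{align}
The domain of $\opH_b$ is $H^2(\mu_U)$. For $u$ in this domain and $J_k=b_k\partial_ku$,
\begin{equation}\label{eq:bochner}
\norm{(\omega^2+\opH_b)u}_\mu^2=\omega^4\norm u_\mu^2+2\omega^2\sum_kb_k\norm{\partial_ku}_\mu^2+\sum_{j,k}b_jb_k\norm{\partial_j\partial_ku}_\mu^2+\ip{\nabla^2U\,J}{J}_\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty$, integration by parts gives
\[
\norm{g_k\phi}_\mu^2=\int\partial_k(g_k|\phi|^2)\ud\mu_U\le\norm\phi_\mu^2+2\norm{g_k\phi}_\mu\norm{\partial_k\phi}_\mu,
\]
which implies \eqref{eq:gk}. For smooth compactly supported $K$, \eqref{eq:div} follows from $[\partial_k,\partial_j^*]=\partial_j\partial_kU$. Both extend by density. By \eqref{eq:gk} the domain of $\opH_b$ contains $H^2(\mu_U)$, and for $u\in H^2(\mu_U)$ the choice $K=J$ in \eqref{eq:div} gives \eqref{eq:bochner}. Conversely, $C_c^\infty$ is a core for $\opH_b$, by \cite{Wie} and a linear change of variables. By \eqref{eq:bochner} the graph norm controls the $H^2$ norm on this core, so the domain is contained in $H^2(\mu_U)$.
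\end{proof}

Until the end of Section~\ref{sec:sharp} we fix $\omega$ and $f$ as in Theorem~\ref{thm:poincare}, and write
\[
h=\Pi_vf,\qquad r=(i\omega-\opL)f,\qquad Z^2=T\,\D(f)+T^2\norm r^2 .
\]
Since $\norm{f^\perp}^2\le\D(f)/\gamma\lesssim Z^2$, it suffices to prove $\norm h\lesssim Z$.

\begin{lemma}\label{lem:test}
Let $u,a_1,\dots,a_d$ be functions of $(x,s)$ that are bounded and measurable as maps from $s$ to $H^1(\mu_U)$. Then
\begin{equation}\label{eq:test}
\Bigl|\Bigl\langle f,\ \omega^2u+\sum_ks_k^2\partial_k^*a_k\Bigr\rangle\Bigr|
\le\bigl(\norm r+\gamma\norm{f^\perp}\bigr)N_0+\sqrt2\,\norm{f^\perp}N_1+\E(f)^{1/2}N_2,
\end{equation}
where
\begin{gather*}
N_0^2=\omega^2\norm u^2+\sum_k\norm{s_ka_k}^2,\qquad
N_2^2=\sum_k\int s_k^3|g_k|\,|a_k|^2\ud\rho_\infty,\\
N_1^2=\sum_{j\ne k}\norm{s_js_k\partial_ja_k}^2+\omega^2\sum_k\bigl(\norm{s_ka_k}^2+\norm{s_k\partial_ku}^2\bigr).
\end{gather*}
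In particular, the left side of \eqref{eq:test} is $\lesssim Z\norm h$ provided that
\begin{equation}\label{eq:adm}
N_0^2\lesssim\frac{1+\gamma^{-1}}{m}\norm h^2,\qquad N_1^2\lesssim\gamma T\norm h^2,\qquad N_2^2\lesssim T\norm h^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $F=v\cdot a-i\omega u$ and $W=\sum_{j\ne k}v_jv_k\partial_ja_k-i\omega\,v\cdot(a+\nabla u)$. Since $D_kF=v_ka_k$, formula \eqref{eq:adj} gives
\[
(\opL_0^\dagger+i\omega)F=\omega^2u+\sum_ks_k^2\partial_k^*a_k-W-\sum_ks_k|g_k|v_ka_k .
\]
Every term is in $L^2(\rho_\infty)$ by \eqref{eq:gk}. We pair the equation $(\opL_0-i\omega)f=\gamma f^\perp-r$ with $F$ and integrate by parts. This is also valid for the constant part of $f$, since $\opL_0^\dagger F$ has mean zero. As $\Pi_vW=0$ and $s_k|g_k|v_ka_k$ is odd in $v_k$, we obtain
\[
\Bigl\langle f,\ \omega^2u+\sum_ks_k^2\partial_k^*a_k\Bigr\rangle
=\ip{\gamma f^\perp-r}{F}+\ip{f^\perp}{W}+\sum_k\ip{D_kf}{s_k|g_k|v_ka_k}.
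\]
Given $s$, the signs of the $v_k$ are independent and uniform. Hence $\norm F=N_0$ and $\norm W\le\sqrt2N_1$, and \eqref{eq:test} follows from the Cauchy--Schwarz inequality. The last assertion follows from \eqref{eq:T1} and $\gamma\norm{f^\perp}^2+\E(f)=\D(f)$.
\end{proof}

The density of $s_1$ is at most $\sqrt{2/\pi}<4/5$. So for $0<\varepsilon\le1$,
\begin{equation}\label{eq:speeds}
\PP(s_1<\varepsilon)\le\tfrac45\varepsilon,\qquad
\EE\frac1{\max\{s_1,\varepsilon\}}\lesssim\log\frac e\varepsilon,\qquad
\EE\frac1{\max\{s_1,\varepsilon\}^2}\lesssim\frac1\varepsilon .
\end{equation}
In particular the event $G=\{\min_ks_k\ge1/d\}$ has probability at least $1/5$, and therefore
\begin{equation}\label{eq:G}
\tfrac15\norm h^2\le|\ip f{\one_Gh}|+\norm{f^\perp}\norm h .
\end{equation}
It remains to construct $u$ and $a$. We do this separately for the two values of $\Gamma$.

\subsection{General potentials}\label{sec:general}

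\begin{proof}[Proof of Theorem~\ref{thm:poincare} with $\Gamma=\min\{d,m_R^{-1/2}\}$]
Let
\[
\varepsilon=\min\bigl\{1,\max\{\gamma,\sqrt{m_R},1/d\}\bigr\},\qquad
u=(\omega^2+\opH)^{-1}h,\qquad a_k=\one_{\{s_k\ge\varepsilon\}}s_k^{-2}\partial_ku .
\]
Note that $1/\varepsilon\lesssim\min\{\Gamma,1+\gamma^{-1}\}$ and $\log(e/\varepsilon)\lesssim\ell$. Assumption~\ref{as:poincare} and \eqref{eq:bochner} give
\[
\omega^2\norm u^2+\norm{\nabla u}^2=\ip hu\le\frac{\norm h^2}m,\qquad
2\omega^2\norm{\nabla u}^2+\sum_{j,k}\norm{\partial_j\partial_ku}^2\le\norm h^2+R^2\norm{\nabla u}^2\le\frac{m_R}m\norm h^2 .
\]
By \eqref{eq:gk} and $m_R\le2$, it follows that
\begin{equation}\label{eq:diag}
\sum_k\norm{\partial_k^*\partial_ku}^2+\sum_k\int|g_k|\,|\partial_ku|^2\ud\mu_U\lesssim\frac{\norm h^2}m .
\end{equation}
Integrating out the speeds with \eqref{eq:speeds}, we find
\[
N_0^2\lesssim\frac{\norm h^2}{\varepsilon m},\qquad
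N_1^2\lesssim\frac{m_R\norm h^2}{\varepsilon m},\qquad
N_2^2\lesssim\log\Bigl(\frac e\varepsilon\Bigr)\frac{\norm h^2}m .
\]
Thus \eqref{eq:adm} holds. It continues to hold if $u$ or $a$ is multiplied by a function of $s$ with values in $[0,1]$.

Suppose first that $\max\{\gamma,\sqrt{m_R}\}<1/d$, so that $\varepsilon=1/d$. Lemma~\ref{lem:test} applied to $(\one_Gu,\one_Ga)$ gives $|\ip f{\one_Gh}|\lesssim Z\norm h$, and \eqref{eq:G} yields $\norm h\lesssim Z$.

Otherwise $\varepsilon\le\gamma+\Gamma m_R$. Indeed, either $\gamma\ge\sqrt{m_R}$ and $\varepsilon\le\gamma$, or $\sqrt{m_R}\ge\max\{\gamma,1/d\}$ and $\varepsilon\le\sqrt{m_R}=\Gamma m_R$. Let $p=\PP(s_1\ge\varepsilon)\ge1/5$ and apply Lemma~\ref{lem:test} to $(pu,a)$. We have
\[
p\,\omega^2u+\sum_ks_k^2\partial_k^*a_k=ph+V,\qquad V=\sum_k(\one_{\{s_k\ge\varepsilon\}}-p)\,\partial_k^*\partial_ku .
\]
Here $\Pi_vV=0$. Independence of the speeds and \eqref{eq:diag} give $\norm V^2\lesssim\varepsilon\norm h^2/m\lesssim\gamma T\norm h^2$. Hence $p\norm h^2\lesssim Z\norm h+\norm{f^\perp}\norm V\lesssim Z\norm h$.
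\end{proof}

\begin{remark}
If $\kappa$ is replaced by the uniform law on $\{\pm1\}^d$, then $s_k\equiv1$. The same proof with $a=\nabla u$ and $V=0$ gives $1/\nu\lesssim(m+R^2)/(m\gamma)+(\gamma+\sqrt L)/m$ under Assumptions~\ref{as:poincare} and~\ref{as:hessian}. Both $\Gamma$ and $\ell$ are therefore due to small speeds.
\end{remark}

\subsection{The sharp upper bound}\label{sec:sharp}

We now add Assumption~\ref{as:bochner} and take $\Gamma=1$. For $\gamma\ge1$ both values of $\Gamma$ give $T\asymp\gamma/m$, so we may assume $\gamma\le1$. We first bound the part of $h$ whose spatial frequency is at least of order one.

\begin{lemma}\label{lem:high}
If $K=K(x,s)$ is a bounded measurable map from $s$ to $H^1(\mu_U)^d$, then
\[
|\ip f{\nabla^*K}|\lesssim\bigl(\norm r+\norm{f^\perp}+\E(f)^{1/2}\bigr)\bigl(\norm K+\norm{\nabla^*K}\bigr).
\]
\end{lemma}

\begin{proof}
Take $u=(1+\omega^2+\opH)^{-1}h$ and $a=\nabla u$, and put
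\[
q=\ip h{(\omega^2+\opH)u}=\norm{(\omega^2+\opH)u}^2+\omega^2\norm u^2+\norm{\nabla u}^2 .
\]
By Lemma~\ref{lem:elliptic} and $R\le1$, each of $N_0^2$, $N_1^2$, $N_2^2$ and $\sum_k\norm{\partial_k^*\partial_ku}^2$ is $\lesssim q$. Moreover,
\[
\omega^2u+\sum_ks_k^2\partial_k^*a_k=(\omega^2+\opH)u+\sum_k(s_k^2-1)\partial_k^*\partial_ku,
\]
where the last sum is annihilated by $\Pi_v$ and has norm $\lesssim\sqrt q$. So \eqref{eq:test} gives
\[
\sqrt q\lesssim\norm r+\norm{f^\perp}+\E(f)^{1/2}.
\]
Let $h_0=(1+\opH)^{-1}h$. Since $t\mapsto t/(1+t)$ is increasing,
\[
\norm{\nabla h_0}^2+\norm{\opH h_0}^2=\ip h{\opH(1+\opH)^{-1}h}\le q .
\]
The lemma follows from $\ip f{\nabla^*K}=\ip{f^\perp+\opH h_0}{\nabla^*K}+\ip{\nabla h_0}{K}$.
\end{proof}

For $b\in(0,\infty)^d$ define the potential and the current
\[
u^b=(\omega^2+\opH_b)^{-1}h,\qquad J^b_k=b_k\partial_ku^b .
\]
Parts (ii) and (iii) of the next lemma are analogues of Thomson's principle and of the monotonicity of the current through a resistor in an electrical network.

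\begin{lemma}\label{lem:current}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $b$, we have $m\norm{J^b}_\mu^2\le\norm h^2$ and
\[
2\omega^2\sum_kb_k\norm{\partial_ku^b}_\mu^2+\sum_{j,k}b_jb_k\norm{\partial_j\partial_ku^b}_\mu^2\le\frac{m_R}m\norm h^2 .
\]
\item[(ii)] Let $\Phi=\nabla\opH^{-1}h$, so that $m\norm\Phi^2\le\norm h^2$. For every $b$,
\[
M(b):=\omega^2\norm{u^b}_\mu^2+\sum_kb_k\norm{\partial_ku^b}_\mu^2\le\sum_k\frac{\norm{\Phi_k}^2}{b_k}.
\]
\item[(iii)] $\norm{J_k^b}_\mu$ is a nondecreasing function of $b_k$ when the other $b_j$ are fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side of \eqref{eq:bochner} equals $\norm h^2$. The terms $j=k$ on its right side add up to $\sum_k\norm{\partial_kJ_k^b}_\mu^2$, so Assumption~\ref{as:bochner} gives the first bound. The second follows from the first, \eqref{eq:bochner} and $\nabla^2U\ge-R^2\id$.

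(ii) We have $M(b)=\ip h{u^b}_\mu=\ip\Phi{\nabla u^b}_\mu\le\bigl(\sum_k\norm{\Phi_k}^2/b_k\bigr)^{1/2}M(b)^{1/2}$.

(iii) Let $b'$ be obtained from $b$ by increasing $b_k$. Write $w=u^{b'}-u^b$, $J=J_k^b$ and $J'=J_k^{b'}$. Subtracting the two equations gives
\[
\omega^2w+\sum_{j\ne k}b_j\partial_j^*\partial_jw+\partial_k^*(J'-J)=0 .
\]
Pair this with $w$. The first two terms contribute a nonnegative amount, so
\[
0\ge\operatorname{Re}\Bigl\langle J'-J,\ \frac{J'}{b_k'}-\frac J{b_k}\Bigr\rangle_\mu
\ge\bigl(\norm{J'}_\mu-\norm J_\mu\bigr)\Bigl(\frac{\norm{J'}_\mu}{b_k'}-\frac{\norm J_\mu}{b_k}\Bigr).
\]
If $\norm{J'}_\mu<\norm J_\mu$, both factors on the right would be negative, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare} with $\Gamma=1$]
Let $\varepsilon=\max\{\gamma,1/d\}$ and $b_k=\max\{s_k,\varepsilon\}^2$. Set $u=u^b$, $J=J^b$ and
\[
a_k=\one_{\{s_k\ge\varepsilon\}}\partial_ku,\qquad K_k=\one_{\{s_k<\varepsilon\}}J_k .
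\]
The map $s\mapsto u\in H^2(\mu_U)$ is bounded by Lemma~\ref{lem:current} and Assumption~\ref{as:poincare}, and continuous by the resolvent identity. Since $s_k^2a_k=J_k-K_k$,
\begin{equation}\label{eq:defect}
\omega^2u+\sum_ks_k^2\partial_k^*a_k=h-\nabla^*K .
\end{equation}

Let $\chi\ge0$ be bounded and nonincreasing. Given the other speeds, $\chi(s_k)$ and $\norm{J_k}_\mu^2$ are monotone in $s_k$ in opposite directions, by Lemma~\ref{lem:current}(iii). Their covariance is thus nonpositive, by Chebyshev's association inequality. Together with Lemma~\ref{lem:current}(i), this gives
\begin{equation}\label{eq:cheb}
\sum_k\EE\bigl[\chi(s_k)\norm{J_k}_\mu^2\bigr]\le\EE[\chi(s_1)]\,\frac{\norm h^2}m .
\end{equation}

We now check \eqref{eq:adm}. Since $s_k^2\le b_k$, Lemma~\ref{lem:current} and \eqref{eq:speeds} yield
\[
N_0^2\le\EE M(b)\lesssim\frac{\norm h^2}{\varepsilon m}\le\frac{\norm h^2}{\gamma m},\qquad
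N_1^2\le\frac{m_R}m\norm h^2\le\gamma T\norm h^2 .
\]
The gain over Section~\ref{sec:general} is that the bound on $N_1^2$ has no factor $1/\varepsilon$. For $N_2$ we use $s_k^3|a_k|^2\le b_k^{-1/2}|J_k|^2$, then \eqref{eq:gk}, and then \eqref{eq:cheb}:
\begin{align*}
N_2^2&\lesssim\sum_k\EE\Bigl[b_k^{-1/2}\norm{J_k}_\mu\bigl(\norm{J_k}_\mu+\norm{\partial_kJ_k}_\mu\bigr)\Bigr]\\
&\lesssim\log\Bigl(\frac e\varepsilon\Bigr)\frac{\norm h^2}m+\bigl(\EE M(b)\bigr)^{1/2}\Bigl(\sum_k\norm{\partial_kJ_k}^2\Bigr)^{1/2}
\lesssim\Bigl(\ell+\sqrt{\frac{m_R}\gamma}\Bigr)\frac{\norm h^2}m\lesssim T\norm h^2 .
\end{align*}
So \eqref{eq:adm} holds.

If $\gamma<1/d$, then $K=0$ on $G$. Lemma~\ref{lem:test} applied to $(\one_Gu,\one_Ga)$, together with \eqref{eq:defect} and \eqref{eq:G}, gives $\norm h\lesssim Z$.

If $\gamma\ge1/d$, then $\varepsilon=\gamma$. Taking $\chi=\one_{[0,\varepsilon)}$ in \eqref{eq:cheb} gives $\norm K^2\le\gamma\norm h^2/m$. By \eqref{eq:div}, $\nabla^2U\le\id$ and Lemma~\ref{lem:current}(i),
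\[
\norm{\nabla^*K}^2\le\EE\sum_{j,k:\ s_j,s_k<\varepsilon}b_jb_k\norm{\partial_j\partial_ku}_\mu^2+\norm K^2\le\frac{m_R+\gamma}m\norm h^2 .
\]
Since $(m_R+\gamma)/m\lesssim\gamma T$ and $\gamma\le1$, Lemma~\ref{lem:high} gives $|\ip f{\nabla^*K}|\lesssim Z\norm h$. By \eqref{eq:defect} and Lemma~\ref{lem:test},
\[
\norm h^2=\ip f{h-\nabla^*K}+\ip f{\nabla^*K}\lesssim Z\norm h .\qedhere
\]
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We exhibit slowly decaying observables through an $H^{-1}$ estimate in the spirit of Kipnis and Varadhan \cite{KV}. For a vector field $c=c(x,s)$, put
\[
\norm c_*^2=\sum_j\int\frac{s_j^2|c_j|^2}{\gamma+s_j|g_j|}\ud\rho_\infty .
\]

\begin{lemma}\label{lem:slow}
Let $f\in L^2(\rho_\infty)$ be nonconstant, and Lipschitz in $x$ for almost every $v$. Suppose that
$-v\cdot\nabla f+\sum_kv_kg_kD_kf=v\cdot c$ with $c=c(x,s)$. Then
\[
\trel\ge\frac{\Var_{\rho_\infty}(f)}{4\bigl(\norm c_*^2+\D(f)\bigr)} .
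\]
\end{lemma}

\begin{proof}
We may assume that $f$ has mean zero and that $Q=2(\norm c_*^2+\D(f))$ is finite. For $\phi\in\core$, let $\phi_j(x,s)$ be the average of $\sgn(v_j)\phi$ over the signs of the velocity. Bessel's inequality gives
\[
\sum_j\int(\gamma+s_j|g_j|)|\phi_j|^2\ud\rho_\infty\le\D(\phi).
\]
Integrating by parts at fixed $s$ with \eqref{eq:adj}, we obtain
\[
\ip{\opL\phi}f=\sum_j\ip{\phi_j}{s_jc_j}-\sum_k\ip{s_k|g_k|D_k\phi}{D_kf}-\gamma\ip{\phi^\perp}{f^\perp}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\begin{equation}\label{eq:Q}
|\ip{\opL\phi}f|^2\le-Q\operatorname{Re}\ip{\opL\phi}\phi .
\end{equation}
This extends to all $\phi$ in the domain of $\opL$. Apply it to $P_{t'}\phi$ for $0\le t'\le t$. Since
\[
-\int_0^t\operatorname{Re}\ip{\opL P_{t'}\phi}{P_{t'}\phi}\ud t'\le\tfrac12\norm\phi^2,
\]
we get $|\ip{P_t\phi-\phi}f|\le\sqrt{Qt/2}\,\norm\phi$. Letting $\phi\to f$ shows that $\norm{P_tf}\ge\norm f/2$ for all $t\le\norm f^2/(2Q)$.
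\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $2\le n\le d$, write $\bar x=\frac1n\sum_{k\le n}x_k$ and $y_k=x_k-\bar x$ for $k\le n$, and take
\[
U(x)=\frac{mn}2\bar x^2+\frac12\sum_{k\le n}y_k^2+\frac12\sum_{k>n}x_k^2 .
\]
The eigenvalues of $\nabla^2U$ are $m$ and $1$. Our observables involve only the first $n$ coordinates, and all indices below are at most $n$. Under $\mu_U$, the variable $\bar x\sim N(0,1/(mn))$ is independent of $y$, and
\[
g_j=y_j+\tau,\qquad\tau=m\bar x\sim N(0,m/n).
\]

\smallskip\noindent\emph{Step 1: reductions.}
The function $v_1^2-1$ is an eigenfunction of $\opL$ with eigenvalue $-\gamma$, so $\trel\ge1/\gamma$. For $f=\bar x$ we have $\D(f)=0$ and $\norm c_*^2\le1/(n\gamma)$, so $\trel\ge\gamma/(4m)$. Both bounds hold for every $n$, and they prove the theorem when $\gamma\ge1$.

Let $\gamma<1$. Take $n=\min\{d,\lfloor1/\gamma\rfloor\}$ if this number exceeds a large universal constant $n_0\ge6$, and take $n=2$ otherwise. Then $\ell\asymp\log n$, and it remains to show $\trel\gtrsim(\log n)/m$. If $m>n\gamma$ this follows from $\trel\ge1/\gamma$. So we assume $m\le n\gamma$, that is, $\Var(\tau)\le\gamma$.

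We will choose $f$ so that $f-\bar x$ depends only on $(y,v)$. Then $\Var_{\rho_\infty}(f)\ge1/(mn)$, and by Lemma~\ref{lem:slow} it suffices to arrange that
\begin{equation}\label{eq:goal}
\norm c_*^2+\D(f)\lesssim\frac1{n\log n}.
\end{equation}
Split according to whether $|\tau|\le|y_j|/2$, and use Markov's inequality for $\tau^2$. This shows that the average of $s_j^2/(\gamma+s_j|g_j|)$ over $\tau$ is at most $2s_j/|y_j|+4s_j^2/y_j^2$. Hence
\begin{equation}\label{eq:star}
\norm c_*^2\lesssim\sum_j\int(s_j+s_j^2)(1+y_j^{-2})|c_j|^2\ud\rho_\infty
\qquad\text{if $c$ depends only on $(y,s)$.}
\end{equation}
The task is thus to correct $\bar x$ so that $c_j$ vanishes, or is small, near $\{y_j=0\}$.

\smallskip\noindent\emph{Step 2: $n=2$.}
Let $\delta=\bigl(|s_1-s_2|/(s_1+s_2)\bigr)^{1/2}\le1$. If $\vartheta$ is the polar angle of $(s_1,s_2)$, then $\delta^2=|\tan(\vartheta-\pi/4)|$. The angle is uniform and independent of the radius, so
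\begin{equation}\label{eq:delta}
\EE\bigl[(1+s_1^2+s_2^2)/\delta\bigr]\lesssim1 .
\end{equation}
Let $\theta$ be the odd function with $\theta(t)=(\delta-|t-\delta|)_+$ for $t\ge0$, and set
\[
f=\bar x-\frac{v_1+v_2}{v_1-v_2}\,\theta(y_1).
\]
Since $y_1=-y_2=(x_1-x_2)/2$, we have
\[
v\cdot\nabla f=\tfrac12\bigl(1-\theta'(y_1)\bigr)(v_1+v_2),\qquad
D_1f=D_2f=v_1v_2\beta,\qquad\beta=-\frac{2\theta(y_1)}{s_1^2-s_2^2}.
\]
Thus Lemma~\ref{lem:slow} applies with $c=c'+c''$, where
\[
c_1'=c_2'=-\tfrac12\bigl(1-\theta'(y_1)\bigr),\qquad c_1''=s_2^2g_2\beta,\qquad c_2''=s_1^2g_1\beta .
\]
As $|c_j'|\le\one_{\{|y_j|\ge\delta\}}$, \eqref{eq:star} and \eqref{eq:delta} give $\norm{c'}_*\lesssim1$.

Put $\Theta=\delta^{-1}\one_{\{|y_1|\le2\delta\}}$, so that $\norm\Theta_\mu^2\lesssim1/\delta$. We have $|f-\bar x|\le\Theta$ and $(s_1+s_2)^2|\beta|\le2\Theta$. Also $g_1+g_2=2\tau$, so $g_1^2\le2g_2^2+8\tau^2$ and
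\[
\frac{s_2^2|c_2''|^2}{\gamma+s_2|g_2|}\lesssim\Theta^2\Bigl(s_2|g_2|+\frac{s_2^2\tau^2}\gamma\Bigr).
\]
The same holds with the indices exchanged. On the support of $\Theta$ we have $|g_j|\le2+|\tau|$. Using $\Var(\tau)\le\gamma<1$ and \eqref{eq:delta}, we conclude that
\[
\norm{c''}_*^2+\D(f)\lesssim\int\Theta^2\Bigl(\gamma+\sum_{j=1}^2\Bigl(s_j(2+|\tau|)+\frac{s_j^2\tau^2}\gamma\Bigr)\Bigr)\ud\rho_\infty\lesssim1 .
\]
This proves \eqref{eq:goal} for $n=2$.

\smallskip\noindent\emph{Step 3: the observable for $n>n_0$.}
Let $\eta(t)=\sgn(t)(|t|-1)_+$ and $\varrho=\max_kx_k-\min_kx_k$. Define $z=z(x)$ as the midpoint of the set of solutions of
\[
\sum_k\eta(x_k-z)=0 .
\]
The solution is unique if $\varrho\ge2$, and $z=(\max_kx_k+\min_kx_k)/2$ if $\varrho\le2$. The function $z$ is continuous and piecewise affine, and $z-\bar x$ depends only on $y$. Since $t-\eta(t)$ is the truncation of $t$ to $[-1,1]$, the difference $\bar x-z$ is the average of the truncations of the numbers $x_k-z$. In particular $|\bar x-z|\le1$.

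Let $\psi(t)$ be proportional to $t^{-1}\one_{\{t\ge n^{-1/2}\}}$, normalized so that $\psi_k=\psi(s_k)$ has mean one. We divide by a quantity of order $\log n$ in doing so, and therefore
\begin{equation}\label{eq:psi}
\psi_k\lesssim\sqrt n,\qquad\EE\psi_k^2\lesssim\sqrt n,\qquad\EE\bigl[(s_k+s_k^2)\psi_k^2\bigr]\lesssim\frac1{\log n}.
\end{equation}
With $\alpha=\PP(s_1>1)$, set
\[
f=z+\frac1{\alpha n}\sum_k\psi_k\,\eta(x_k-z).
\]
This observable estimates $\bar x$ while giving more weight to slow coordinates. It depends only on $(x,s)$, so $c=-\nabla f$ and $\E(f)=0$. From $|\eta(x_k-z)|\le|y_k|+1$, \eqref{eq:psi} and $\gamma\le1/n$ we get
\[
\D(f)=\gamma\norm{f^\perp}^2\lesssim\gamma\,\frac{\EE\psi_1^2}n\lesssim n^{-3/2}.
\]

Suppose $\varrho>2$, and let $I=\{k:|x_k-z|>1\}$. Almost everywhere $\partial_jz=\one_{\{j\in I\}}/|I|$, and
\begin{equation}\label{eq:grad}
\partial_jf=\one_{\{j\in I\}}\Bigl(\frac{\psi_j}{\alpha n}+\frac1{|I|}\Bigl(1-\frac1{\alpha n}\sum_{k\in I}\psi_k\Bigr)\Bigr).
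\end{equation}
The set $I$ is nonempty, so by the definition of $z$ it contains coordinates on both sides of $z$. Hence $|\bar x-z|\le1-2/n$, and $|y_j|\ge2/n$ for $j\in I$.

If $\varrho<2$, then $f=z$. In this case $\partial_jf\ne0$ only for the largest and the smallest coordinate, and these satisfy $|y_j|\ge\varrho/n$. In both cases, almost everywhere,
\begin{equation}\label{eq:crude}
(1+y_j^{-2})|\partial_jf|^2\lesssim n^3(1+\varrho^{-2}).
\end{equation}

\smallskip\noindent\emph{Step 4: estimate of \eqref{eq:star} for $n>n_0$.}
Realize $y$ as $y_k=\xi_k-\bar\xi$, where the $\xi_k$ are independent standard Gaussians, independent of $s$. Then $x_k-z=\xi_k-z(\xi)$. Let $\Omega$ be the event that $|\bar\xi|\le n^{-1/4}$ and that the empirical distribution function of the $\xi_k$ is uniformly within $n^{-1/4}$ of the Gaussian one. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the second condition fails with probability at most $2e^{-2\sqrt n}$. So $\Omega^c$ has probability at most $4e^{-\sqrt n/2}$.

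The variable $\varrho$ is at least the range of $\xi_1,\dots,\xi_6$, which is a norm of a nondegenerate five-dimensional Gaussian vector. Thus $\varrho^{-4}$ has uniformly bounded expectation. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, $\Omega^c$ contributes $\lesssim n^4e^{-\sqrt n/4}$ to the right side of \eqref{eq:star}.

The truncation $t-\eta(t)$ has total variation $2$. Hence on $\Omega$, uniformly in $t$, the average $\frac1n\sum_k\eta(\xi_k-t)$ is within $O(n^{-1/4})$ of the expectation of $\eta(\xi_1-t)$. That expectation vanishes at $t=0$ and has derivative at most $-\alpha$. If $n_0$ is large enough, it follows that on $\Omega$
\[
|z(\xi)|\lesssim n^{-1/4},\qquad \frac{|I|}n=\alpha+O(n^{-1/4}),\qquad\varrho>2,\qquad |y_j|\ge\tfrac12\ \text{ for }j\in I .
\]
By \eqref{eq:grad}, on $\Omega$,
\[
|\partial_jf|\lesssim\one_{\{j\in I\}}\frac{\psi_j+|Y_j|}n,\qquad Y_j=1-\frac1{\alpha n}\sum_{k\in I\setminus\{j\}}\psi_k .
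\]
The set $I$ does not depend on the speeds. For fixed $\xi\in\Omega$, the variable $Y_j$ is therefore independent of $s_j$, with mean $O(n^{-1/4})$ and variance $\lesssim\EE\psi_1^2/n\lesssim n^{-1/2}$. By \eqref{eq:psi}, the contribution of $\Omega$ to \eqref{eq:star} is
\[
\lesssim n\cdot\frac1{n^2}\Bigl(\frac1{\log n}+\frac1{\sqrt n}\Bigr)\lesssim\frac1{n\log n}.
\]
This proves \eqref{eq:goal} and the theorem.
\end{proof}

\begin{remark}\label{rmk:others}
The passage from \eqref{eq:Q} to $\trel\ge\Var_{\rho_\infty}(f)/(2Q)$ applies equally to RHMC and BPS. Take $U=m|x|^2/2$. For $f=x_1$, \eqref{eq:Q} holds with $Q=1/\gamma$, so $\trel\gtrsim\gamma/m$. If $f$ is conserved between refreshments, \eqref{eq:Q} holds with $Q=\gamma\norm{f^\perp}^2$. For RHMC, the choice $f=m|x|^2+|v|^2$ gives $\trel\gtrsim1/\gamma$. For BPS with $d\ge2$, the conserved quantity $f=|x|^2-(x\cdot v)^2/|v|^2$ has variance $2(d-1)/m^2$, while $\norm{f^\perp}^2\le3/m^2$. This gives $\trel\gtrsim d/\gamma$, in agreement with the scaling limits of \cite{BKR1}. These lower bounds match the estimates $1/\gamma+\gamma/m$ and $d/\gamma+\gamma/m$ of \cite{LW} for convex potentials. Together with Theorems~\ref{thm:main} and~\ref{thm:lower}, they give the worst-case rate of all three samplers over $m\id\le\nabla^2U\le L\id$, for every $\gamma>0$ and $d\ge2$.
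\end{remark}

\end{document}
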